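# Limits of emergence-oriented circular formation on undirected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Yao and Hu proposed a steering law that makes every circular formation of unicycles an equilibrium, whatever its radius and spacing. For three agents on a complete graph, they proved local stability at every spacing, in the rotation direction selected by the gain. We show that three is the limit. On every connected undirected graph other than a single edge or a triangle, for every nonzero gain and every ordering of the agents on the circle, an open set of formations in that direction is exponentially unstable. On large complete graphs instability is typical: if the gain is $o(\sqrt n)$, a uniformly random spacing of $n$ agents is unstable with probability tending to one. We then symmetrize one term of the law, without adding measurements. On the complete graph, the resulting law makes every formation in the selected direction locally stable, for every $n$ and every nonzero gain. Its normalized spectrum is explicit and independent of the spacing. For $n\ge4$, no other law in the affine family spanned by the two laws is stable at all spacings.

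## 1 Introduction

Steering nonholonomic vehicles onto a common circle is a basic problem of multi-agent coordination. The first stability results for unicycles in cyclic pursuit concern equally spaced formations (Marshall et al., 2004, 2006; Zheng et al., 2009). Later designs allow arbitrary spacing and more general graphs, but prescribe the radius (Sepulchre et al., 2007, 2008).

Yao et al. (2025) leave both radius and spacing to the initial conditions. Their equilibria form a continuum, so they study the stability of its connected components. In cyclic pursuit, the theory now covers all group sizes at one particular gain: formations ordered as in the pursuit cycle are stable, and all others are unstable (Yao et al., 2026).

Much less is known when each agent averages the law over an undirected neighborhood. Yao et al. (2025) show that one rotation direction is always unstable. Their simulations produce clusters whose graphs are mostly complete, and for the complete graph on three agents they prove that the other direction is stable at every spacing and every gain. Yao et al. (2026) close by asking how a general interaction graph governs the stability of the different orderings. We answer this question for undirected graphs, at the level of whole components, and obtain three results.

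First, we classify the stable components. They occur only for a single edge and for a triangle. For every other connected graph, every gain and every ordering, the component contains an open set of unstable formations. Symmetric edge weights create no further stable cases. Thus the three-agent theorem does not extend to any larger undirected graph.

Second, we prove a lower bound on the gain. On the complete graph with $n$ agents, a gain below a small multiple of $\sqrt n$ leaves most spacings unstable, with a growth rate of order at least $\sqrt n$ times the angular speed. Losses of stability with network size are known for higher-order consensus on sparse graphs (Tegling et al., 2023). Here the coupling is all-to-all, and the cause is a single triple of nearby agents.

Third, we show that on complete graphs the obstruction comes from the law rather than from the task. Replacing twice the sine of one bearing by the sum of the sines of the two mutual bearings restores local stability for all group sizes and all spacings. The proof uses a cotangent matrix whose eigenvalues do not depend on its nodes. Such matrices are known from integrable many-body systems (Sutherland, 1972; Calogero, 2001).

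Section 2 sets up the model, and Section 3 develops the spectral tools. Section 4 contains the instability results, Section 5 treats the symmetric law, and Section 6 lists open questions. Longer proofs are collected in the appendix.

## 2 Problem formulation and preliminaries

### 2.1 Neighborhood model

Write $\mathrm j=\sqrt{-1}$. Agent $i\in\{1,\dots,n\}$, where $n\ge2$, has position $z_i\in\mathbb C$ and heading $\theta_i$, and moves according to

$$\dot z_i=ve^{\mathrm j\theta_i},\qquad \dot\theta_i=\omega_i,$$

with a fixed speed $v>0$. Its distance and bearing to agent $l$ are defined by $z_l-z_i=\rho_{il}e^{\mathrm j(\theta_i+\alpha_{il})}$. Overlapping agents are excluded.

The interaction is described by constant weights $w_{il}\ge0$, with $w_{ii}=0$ and $d_i:=\sum_lw_{il}>0$. Unless stated otherwise, the weights are symmetric and their graph is connected. "Complete graph" means $w_{il}=1$ for all $i\ne l$. We study the laws

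$$
\omega_i=\frac1{d_i}\sum_l\frac{w_{il}}{\rho_{il}}\Big[v(1+\mu)\sin\alpha_{il}+v(1-\mu)\sin\alpha_{li}+k(\cos\alpha_{il}+\cos\alpha_{li})\Big],\tag{1}
$$

with gain $k\neq0$ and parameter $\mu\in\mathbb R$. For $\mu=1$ and weights in $\{0,1\}$, this is the neighborhood law of Yao et al. (2025). We call the case $\mu=0$ the *symmetric law*.

### 2.2 Circular formation

In a *circular formation*, the agents travel along one circle with a common angular speed $\bar\omega\neq0$. In that case

$$\frac{2v\sin\alpha_{il}}{\rho_{il}}=\bar\omega,\qquad \cos\alpha_{il}+\cos\alpha_{li}=0$$

for all $i\ne l$. Hence every circular formation is an equilibrium of (1) in relative coordinates, that is, modulo rigid motions of the plane. These equilibria form a manifold of dimension $n$ in a space of dimension $3n-3$.

Put

$$\kappa:=-k\operatorname{sign}(\bar\omega)/v .$$

Following Yao et al. (2025), let $\mathcal C^-$ and $\mathcal C^+$ denote the formations with $\kappa>0$ and $\kappa<0$, respectively. The *arrangement* of a formation is the cyclic order of the agents in the direction of rotation. The formations in $\mathcal C^-$ with arrangement $\sigma$ form a connected component $\mathcal C^-_\sigma$.

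Rescaling and reflecting allow us to assume that $v=1$ and that the formation rotates counterclockwise on the unit circle. These operations preserve $\kappa$. The spacing is then described by the polar angles $\phi_i$, and

$$c_{il}:=\cot\frac{\phi_l-\phi_i}{2}=-c_{li}.$$

Thus $c_{il}$ is large and positive when agent $l$ is just ahead of agent $i$.

## 3 Stability analysis

### 3.1 Linearization

Define

$$F(c;x,y):=\lambda^2x+(2+c\lambda)(x-y)+(\kappa+\mu c)\big[\lambda(x+y)+2c(x-y)\big],\tag{2}$$

and let $P(\lambda)$ be the $n\times n$ matrix polynomial

$$(P(\lambda)r)_i:=\sum_{l}w_{il}F(c_{il};r_i,r_l).\tag{3}$$

**Lemma 1.** *For arbitrary nonnegative weights with all $d_i>0$, the polynomial $\det P$ has degree $2n$ and is divisible by $\lambda(\lambda^2+4)$. In units of $|\bar\omega|/2$, the spectrum of the linearization in relative coordinates consists of $n$ zeros and the remaining $2n-3$ roots of $\det P$.*

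See Appendix A.1 for the proof. We call these $2n-3$ roots *transverse*.

**Definition 2.** A formation is *stable* if all its transverse roots have negative real part. It is *unstable* if one of them has positive real part.

These terms have their usual nonlinear consequences. Suppose that a smooth vector field has an $n$-dimensional manifold of equilibria, and that at one of them all but $n$ eigenvalues have negative real part. Then that equilibrium is Lyapunov stable, and every nearby solution converges exponentially to a point of the manifold (Aulbach, 1984; Prüss et al., 2009). A component consisting of stable formations is therefore locally asymptotically stable. We do not require the attracted neighborhood to have uniform width along the component.

Conversely, the unstable manifold of an unstable formation contains a nonconstant trajectory that tends to it in backward time. A component containing such a formation is not Lyapunov stable. By continuity of roots, the unstable formations form an open set.

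**Lemma 3.** *(i) For arbitrary nonnegative weights with all $d_i>0$, the sum of the roots of $\det P$ is*

$$-n\kappa-(1+\mu)\sum_i\frac1{d_i}\sum_lw_{il}c_{il}.\tag{4}$$

*(ii) For symmetric weights, $-2\kappa$ is a transverse root. In particular, every formation in $\mathcal C^+$ is unstable.*

**Proof.** The coefficient of $\lambda^2$ in $P$ is $\operatorname{diag}(d_i)$. The coefficient of $\lambda$ has diagonal entries $\sum_lw_{il}(\kappa+(1+\mu)c_{il})$. This gives (i). For (ii), the identity

$$F(c;x,y)+F(-c;y,x)=(\lambda+2\kappa)\big[\lambda(x+y)+2c(x-y)\big]$$

shows that the rows of $P(-2\kappa)$ sum to zero. $\square$

**Remark 4.** For $\mu=1$, Yao et al. (2025) deduce the instability of $\mathcal C^+$ from a trace that is independent of the spacing. By (4), the trace does depend on the spacing when neighbors have different degrees. Their conclusion is nevertheless correct, by part (ii).

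### 3.2 Model reduction

When $\mu\ne0$, a tight connected group behaves as a single agent. This resembles the aggregation of tightly coupled clusters in singular perturbation theory (Chow and Kokotović, 1985).

Cut an arrangement $\sigma$ into at least two nonempty arcs of consecutive agents. Let $V_1,\dots,V_q$ be the connected components of the subgraphs induced by the individual arcs. The *contracted graph* has vertices $1,\dots,q$ and weights

$$w'_{ab}=\sum_{i\in V_a,\ l\in V_b}w_{il}\qquad(a\ne b).$$

Place the arcs at distinct points of the circle, in their cyclic order, and put each vertex at the point of its arc. Vertices at the same point are not adjacent, so (3) defines a $q\times q$ matrix polynomial $P'$.

**Lemma 5.** *Let $\mu\ne0$. If $\det P'$ has a root with positive real part, then the original graph has an unstable formation with arrangement $\sigma$, for the same $\kappa$.*

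See Appendix A.2 for the proof.

## 4 Case studies of local stability

### 4.1 Complete graphs

We begin with an example that explains why three agents are special.

**Proposition 6.** *On the complete graph with $n\ge4$, for every $\mu\ne0$ and $k\ne0$, each component $\mathcal C^-_\sigma$ contains an unstable formation.*

**Proof.** Suppose first that $\mu\ne-1$. Keep two consecutive agents as vertices $1,2$, and contract the others to a vertex $3$. The weights become $w'_{12}=1$ and $w'_{13}=w'_{23}=n-2$. By (4), the roots of $\det P'$ have sum

$$-3\kappa-(1+\mu)\frac{n-3}{2(n-1)}(c_{13}+c_{23}).\tag{5}$$

Within the given arrangement, $c_{13}+c_{23}$ is unbounded in both directions. So (5) can be made positive, and Lemma 5 applies.

For $\mu=-1$, move two consecutive agents together, so that $c=c_{12}\to+\infty$, and keep the other gaps bounded below. Then $c^{-2n}\det P(c\zeta)$ converges coefficientwise to

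$$(n-1)^{n-2}\zeta^{2n-2}\big[(n-1)^2\zeta^2-4(n-2)\big].$$

This polynomial has a positive root, so the formation is unstable for large $c$. $\square$

For $\mu=1$ the example is explicit. Let two agents lead a sufficiently tight pack of the other $n-2$ by distinct angles $\psi_1,\psi_2\in(0,2\pi)$. Removing the root $-2\kappa$ from (5) shows that the formation is unstable whenever

$$\frac{n-3}{n-1}\Big(\cot\frac{\psi_1}2+\cot\frac{\psi_2}2\Big)>\kappa .$$

The left side vanishes identically for $n=3$.

### 4.2 Arbitrary undirected graphs

Changing the graph or its weights does not remove the instability.

**Theorem 7.** *Let $\mu=1$ and $k\ne0$. Let the weights be symmetric with a connected graph, and let $\sigma$ be any arrangement.*

*(i) If $n=2$, or if $n=3$ and $w_{12}=w_{23}=w_{31}$, every formation in $\mathcal C^-_\sigma$ is stable.*

*(ii) In every other case, $\mathcal C^-_\sigma$ contains a nonempty relatively open set of unstable formations.*

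Part (i) is due to Yao et al. (2025), and part (ii) is proved in Appendix A.3. Contractions to two and three arcs exclude every graph except the uniformly weighted ring that follows $\sigma$. A contraction to four arcs then excludes the rings with $n\ge4$.

For directed graphs, individual components can be stable, as cyclic pursuit shows. They cannot all be stable.

**Corollary 8.** *Let $\mu=1$, $k\ne0$ and $n\ge4$. For any nonnegative constant weights with a strongly connected graph, $\mathcal C^-$ contains an unstable formation.*

**Proof.** Rescaling the rows of the weight matrix leaves (1) unchanged, so assume that all $d_i=1$. If the rescaled weights are symmetric, apply Theorem 7. Otherwise (4) equals

$$-n\kappa-2\sum_{i<l}(w_{il}-w_{li})c_{il},$$

with at least one nonzero coefficient. Bringing the corresponding two agents together, in the appropriate order, makes this sum positive. $\square$

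### 4.3 Typical spacings

The examples above use specially chosen spacings. On large complete graphs, no special choice is needed.

**Theorem 9.** *Consider the complete graph with $\mu=1$, and let $\phi_1,\dots,\phi_n$ be independent and uniform on the circle. For every $\varepsilon>0$ there are $\gamma>0$ and $n_0$ such that the following holds for $n\ge n_0$. With probability at least $1-\varepsilon$, for every $\kappa$ with $|\kappa|\le\gamma\sqrt n$, the formation has a transverse root with*

$$\operatorname{Re}\lambda\ge\gamma\sqrt n .$$

See Appendix A.4 for the proof. In particular, if $|k|/v=o(\sqrt n)$, the fraction of stable spacings tends to zero.

The exponent comes from the tightest triples of agents, which have diameter of order $n^{-3/2}$. Such a triple oscillates with a frequency of order $n$. One of its oscillations has negative damping of order $\sqrt n$, whereas the gain supplies damping of order $\kappa$.

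**Remark 10.** The roots in Lemma 1 do not depend on the radius. Our results for complete graphs therefore apply to distance-dependent neighborhoods whenever the diameter of the circle is below the sensing range. They are consistent with the simulations of Yao et al. (2025), because a trajectory may leave an unstable spacing and settle at a stable one.

## 5 Extension to a symmetric control law

On the complete graph, the symmetric law reads

$$
\omega_i=\frac1{n-1}\sum_{l\ne i}\frac{v(\sin\alpha_{il}+\sin\alpha_{li})+k(\cos\alpha_{il}+\cos\alpha_{li})}{\rho_{il}} .\tag{6}
$$

It uses the same measurements as the original law. Its first term is the rotation rate of the line of sight, which is familiar from pursuit laws (Galloway et al., 2009). That term also appears in a two-agent variant of Yao et al. (2025), whose gain term is not divided by the distance.

**Theorem 11.** *Under (6), for every $n\ge2$ and every spacing,*

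$$\det P(\lambda)=(n-1)\lambda(\lambda+2\kappa)\prod_{m=1}^{n-1}q_m(\lambda),\tag{7}$$

*where*

$$q_m(\lambda)=(n-1)\lambda^2+\kappa(n-2)\lambda+2n-\mathrm j(n-2m)(\lambda+2\kappa).$$

*For every $k\ne0$, all formations in $\mathcal C^-$ are stable. Hence every component $\mathcal C^-_\sigma$ is locally asymptotically stable.*

See Appendix A.5 for the proof. Combining the theorem with Proposition 6 gives an exact characterization within the family (1).

**Corollary 12.** *On the complete graph with $n\ge4$, for any $k\ne0$ and any arrangement $\sigma$, the component $\mathcal C^-_\sigma$ is locally asymptotically stable under (1) if and only if $\mu=0$.*

Under (6), one can also read off which radius and spacing emerge.

**Proposition 13.** *Under (6), the $n$ quantities*

$$Q_i=\sum_{l\ne i}\Big(\alpha_{il}-\frac kv\log\rho_{il}\Big)$$

*are conserved, with the bearings continued continuously. A solution starting sufficiently near a formation in $\mathcal C^-$ converges, in relative coordinates, to the unique nearby formation having the same values of $Q_1,\dots,Q_n$.*

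See Appendix A.6 for the proof.

## 6 Concluding remarks

For the neighborhood law of Yao et al. (2025), the edge and the triangle are the only connected undirected graphs that have a stable component of circular formations. On large complete graphs, most spacings are unstable for gains of size $o(\sqrt n)$. The symmetric law removes both limitations on complete graphs.

Several questions remain open. We have not shown that a gain of order $\sqrt n$ suffices to stabilize most spacings under the original law. Theorem 11 is local, and although its spectrum is independent of the spacing, it gives no uniform bound on the region of attraction. The global behavior of (6), and the behavior of the symmetric law on incomplete graphs, are not settled here.

## Appendix. Deferred proofs

Throughout, $\mathbf 1$ is the all-ones vector, $J=\mathbf 1\mathbf 1^\top$, and $\|\cdot\|$ is the spectral norm. On the complete graph we also use the matrix $\Gamma$ defined by

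$$(\Gamma r)_i=\sum_{l\ne i}c_{il}(r_i-r_l).$$

### A.1 Proof of Lemma 1

Write

$$z_i=(1+r_i)e^{\mathrm j(t+\phi_i+\varphi_i)},\qquad \theta_i=t+\phi_i+\varphi_i+\frac\pi2-h_i .$$

A tilde denotes a first variation. To first order,

$$\dot r_i=h_i,\qquad \dot h_i=-r_i-\tilde\omega_i,\qquad\dot\varphi_i=-r_i .$$

Sliding agents along the circle leaves every $\omega_i$ equal to one. Hence $\tilde\omega_i$ does not depend on $\varphi$, and we may set $\varphi=0$ when computing it.

Fix $i\ne l$ and put $c=c_{il}$. The first variation of $\log(z_l-z_i)$ is $\frac12(r_i+r_l)+\frac{\mathrm j}2c(r_i-r_l)$. Therefore

$$\frac{\tilde\rho_{il}}{\rho_{il}}=\frac{r_i+r_l}2,\qquad
\tilde\alpha_{il}=h_i+\frac c2(r_i-r_l),\qquad
\tilde\alpha_{li}=h_l+\frac c2(r_i-r_l).$$

At equilibrium, $\rho_{il}=2\sin\alpha_{il}=2\sin\alpha_{li}$ and $\cot\alpha_{il}=-\cot\alpha_{li}=c$. Substituting in (1) gives

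$$\tilde\omega_i=\frac1{2d_i}\sum_lw_{il}\Big[c_{il}(h_i-h_l)-(r_i+r_l)+(\kappa+\mu c_{il})\big(h_i+h_l+c_{il}(r_i-r_l)\big)\Big].$$

For $r\propto e^{\lambda t/2}$, the equation $4d_i(\ddot r_i+r_i+\tilde\omega_i)=0$ becomes $(P(\lambda)r)_i=0$. So the $3n$ eigenvalues in the rotating frame, in units of $1/2$, are $n$ zeros and the $2n$ roots of $\det P$.

Direct substitution shows that $P(0)\mathbf 1=0$ and $P(\pm2\mathrm j)(e^{\pm\mathrm j\phi_i})_i=0$. The infinitesimal rigid motions span an invariant subspace with eigenvalues $0,\pm2\mathrm j$. Passing to relative coordinates takes the quotient by this subspace, which proves the lemma. $\square$

### A.2 Proof of Lemma 5

Let $\phi'_a$ be the position of vertex $a$. Choose numbers $x_i$ that increase strictly along each arc, and set $\phi_i=\phi'_a+\epsilon x_i$ for $i\in V_a$. For small $\epsilon>0$, this formation has arrangement $\sigma$.

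Change variables by

$$r_i=u_i\bar r_a+\epsilon^2y_i,\qquad u_i=e^{\lambda\epsilon x_i/2},\qquad\sum_{i\in V_a}y_i=0\qquad(i\in V_a).$$

For $\lambda$ in a compact set and $\epsilon$ small, this change is analytic in $\lambda$ and invertible. All estimates below are uniform on such a set.

For distinct $i,l\in V_a$, we have $c_{il}=2/(\epsilon(x_l-x_i))+O(\epsilon)$. It follows that

$$\lambda(u_i+u_l)+2c_{il}(u_i-u_l)=O(\epsilon^2).$$

Inserting this in (2) gives $F(c_{il};u_i,u_l)=O(\epsilon)$. Consequently,

$$F(c_{il};r_i,r_l)\longrightarrow\frac{8\mu}{(x_l-x_i)^2}(y_i-y_l).$$

Every edge not contained in one $V_a$ joins different arcs. For such an edge, with $i\in V_a$ and $l\in V_b$, the corresponding term tends to $F(c'_{ab};\bar r_a,\bar r_b)$.

Thus the map $(\bar r,y)\mapsto Pr$ has a limit. Decompose its output into the sums over the sets $V_a$ and the parts with zero sum on each $V_a$. By symmetry of the weights, the sums do not involve $y$, and they equal $P'(\lambda)\bar r$. The zero-sum parts depend on $y$ through $\mu$ times the Laplacians of the connected graphs on the $V_a$, with weights $8w_{il}/(x_l-x_i)^2$. These Laplacians are invertible on zero-sum vectors.

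The limiting determinant is therefore a nonzero constant times $\det P'$. By Hurwitz's theorem, every root of $\det P'$ is a limit of roots of $\det P$. $\square$

### A.3 Proof of Theorem 7

Part (i) is proved in Yao et al. (2025). In our notation, the transverse root is $-2\kappa$ for $n=2$. For the triangle, the transverse roots are $-2\kappa$ and

$$-\frac\kappa2\pm\mathrm j\sqrt{3+c_{12}^2+c_{23}^2+c_{31}^2}.$$

For part (ii), let $n\ge3$, label the agents in the order $\sigma$, and suppose that $\mathcal C^-_\sigma$ contains no unstable formation. By Lemma 5, no contraction has a root with positive real part. For $\mu=1$, we can write $F(c;x,y)=D(c)x-N(c)y$, where

$$
\begin{aligned}
D(c)&=\lambda^2+(2c+\kappa)\lambda+2(1+c^2+\kappa c),\\
N(c)&=2(1+c^2+\kappa c)-\kappa\lambda .
\end{aligned}
$$

*Step 1: consecutive agents are adjacent.* Suppose that $w_{i,i+1}=0$. Cut $\sigma$ into the arc $\{i,i+1\}$ and its complement. The contracted graph is connected and bipartite, with two vertices on the first side and $p\ge1$ on the second. All edges from the first side to the second have the same cotangent $c$, which can be any real number.

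Divide each row of $P'$ by its degree. Let $\Pi_1$ and $\Pi_2$ be the resulting row-stochastic weight matrices, of sizes $2\times p$ and $p\times2$. Put $\lambda=|c|\zeta$, divide by $c^2$, and let $c\to-\infty$. The matrix tends to

$$\begin{bmatrix}(\zeta^2-2\zeta+2)I&-2\Pi_1\\-2\Pi_2&(\zeta^2+2\zeta+2)I\end{bmatrix}.$$

For $\operatorname{Re}\zeta>0$, its determinant is

$$(\zeta^2+2\zeta+2)^{p-2}\det\big((\zeta^4+4)I-4\Pi_1\Pi_2\big).$$

By connectivity, the $2\times2$ stochastic matrix $\Pi_1\Pi_2$ is not the identity, so it has an eigenvalue $\nu<1$. The equation $\zeta^4=4(\nu-1)$ has a solution with positive real part. By Hurwitz's theorem, $\det P'$ has a root with positive real part for large $|c|$. This is a contradiction.

*Step 2: the graph is a uniformly weighted ring.* By Step 1, every arc is connected. A cut into three arcs therefore produces a triangle with positive weights. By (4), its roots have sum

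$$-3\kappa-2\sum_{a\bmod 3}w'_{a,a+1}\Big(\frac1{d'_a}-\frac1{d'_{a+1}}\Big)c'_{a,a+1}.$$

Each $c'_{a,a+1}$ can tend to $+\infty$ while the other two remain bounded. Since the sum is never positive, $d'_a\le d'_{a+1}$ for all $a$ modulo $3$. Hence the three degrees are equal, and so are the three weights.

Apply this to the arcs $\{i\}$, $\{i+1\}$ and the remainder. It gives

$$w_{i,i+1}=\frac{d_i}2=\frac{d_{i+1}}2\qquad\text{for all }i.$$

The two ring edges at each agent thus have equal weights and account for its whole degree. For $n=3$, this is the case in part (i). For $n\ge4$, a cut into four arcs produces a four-cycle with equal weights, which we may take to be one.

*Step 3: the four-cycle has an unstable formation.* Write $c_i=c_{i,i+1}$, with indices modulo $4$. Take an isosceles trapezoid with $c_1=c_3=c>0$, and put $t=(c_2+c_4)/2$. The four half-gaps sum to $\pi$, so the addition formula for the cotangent gives

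$$c_2c_4=1-(c-1/c)t.\tag{A.1}$$

We have $t=1/c$ for the rectangle, and $t\to\infty$ as the gap between agents $2$ and $3$ closes. So every $t\ge1/c$ occurs.

Put $p_i=D(c_i)+D(-c_{i-1})$ and $n_i=N(c_i)N(-c_i)$. Then

$$\det P=\prod_ip_i-\sum_in_ip_{i+2}p_{i+3}+n_1n_3+n_2n_4-\prod_iN(c_i)-\prod_iN(-c_i).$$

By Lemmas 1 and 3, this equals $16\lambda(\lambda^2+4)(\lambda+2\kappa)R(\lambda)$ for a monic quartic $R$. Comparing the coefficients of $\lambda^7,\dots,\lambda^4$ and using (A.1) yields

$$R(\lambda)=\big(\lambda(\lambda+\kappa)+g\big)^2+V\lambda^2+U(\lambda+\kappa)^2+V(V-2g+4),$$

where

$$V=(c+t)^2,\qquad U=V+4ct,\qquad g=(c-t)(1/c-t).$$

Thus $R=\lambda^4+a_3\lambda^3+a_2\lambda^2+a_1\lambda+a_0$, with

$$
\begin{aligned}
a_3&=2\kappa, & a_2&=\kappa^2+U+V+2g,\\
a_1&=2\kappa(U+g), & a_0&=\kappa^2U+(V-g)^2+4V .
\end{aligned}
$$

If no root of $R$ has positive real part, the Routh–Hurwitz criterion and continuity give $a_3a_2a_1-a_1^2-a_3^2a_0\ge0$. However,

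$$
\begin{aligned}
\frac{a_3a_2a_1-a_1^2-a_3^2a_0}{4\kappa^2}
&=g(\kappa^2+3V+U)+4V(ct-1)\\
&=\frac{ct-1}{c}\Big[4t^2(3c+t)-(c-t)\kappa^2\Big].
\end{aligned}
$$

For $t=2/c$, the last expression tends to $-\kappa^2<0$ as $c\to\infty$. This contradiction excludes $n\ge4$. Since instability is an open condition, part (ii) follows. $\square$

### A.4 Proof of Theorem 9

Let $B=\operatorname{diag}\big(\sum_{l\ne i}c_{il}\big)$, and let $L$ be the Laplacian with weights $c_{il}^2$. Then

$$P=(n-1)\lambda^2I+2\lambda B+2L+2(nI-J)+\kappa\big[\lambda((n-2)I+J)+2\Gamma\big].\tag{A.2}$$

For any set of edges, we define its $B$- and $L$-matrices by restricting the sums to that set.

We choose constants $A,H,M,\gamma$ in this order, depending only on $\varepsilon$. Constants in $O(\cdot)$ may depend on $A,H,M$. The distance $\delta_{il}$ between two agents is their angular distance, so $|c_{il}|\le2/\delta_{il}$.

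*Step 1: an unstable triple.* Call an ordered triple of agents *good* if its two successive counterclockwise gaps lie in $[A,2A]n^{-3/2}$ and $[3A,4A]n^{-3/2}$, respectively. The expected number of good triples tends to $A^2/(4\pi^2)$.

By rotation invariance, the events that two triples are good are independent if the triples share at most one agent. Triples sharing exactly two agents contribute $O(n^4n^{-9/2})$ to the second moment. Two different orderings of the same three agents cannot both be good. Hence the variance is at most the mean plus $o(1)$. By Chebyshev's inequality, we can fix $A$ so that a good triple exists with probability at least $1-\varepsilon/2$ for large $n$.

Label a good triple $1,2,3$, and put $(x,y,z)=n^{-3/2}(c_{12},c_{23},c_{13})$. For large $n$, this point lies in a compact subset of $\{x>y>0,\ z>0\}$ that depends only on $A$. The matrices of the three internal edges are $n^{3/2}\hat B$ and $n^3\hat L$, where

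$$\hat B=\operatorname{diag}(x+z,\ y-x,\ -y-z)$$

and $\hat L$ has weights $x^2,y^2,z^2$.

Let $0<\nu\le\nu'$ be the nonzero eigenvalues of $\hat L$, with orthonormal eigenvectors $u,u'$. Since $\operatorname{tr}\hat B=\mathbf 1^\top\hat B\mathbf 1=0$, we have

$$\beta:=-u^\top\hat Bu=u'^\top\hat Bu'.$$

Computing $\operatorname{tr}(\hat B\hat L)$ in the eigenbasis and in the standard basis gives

$$(\nu'-\nu)\beta=(x-y)(x+z)(y+z)>0 .$$

By compactness, $\beta$, $\nu$ and $\nu'-\nu$ are bounded above and below by positive constants depending only on $A$. Write $\beta\ge\beta_0$ for the lower bound on $\beta$.

Put $\Omega=\sqrt{2\nu}$. We look for a root in the disc

$$\lambda=\mathrm j\Omega n+\sqrt n\,\zeta,\qquad|\zeta-\beta|\le\beta/2.\tag{A.3}$$

*Step 2: the other gaps.* Let $H\ge4A$; it is fixed in Step 3. Put $\ell=n^{-9/8}$, and call three agents *tight* if they lie in an arc of length $2Hn^{-3/2}$. Consider the following events.

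- (a) No arc of length $\ell$ contains ten agents.
- (b) No tight triple has a fourth agent within distance $\ell$ of one of its members.
- (c) All distances are at least $n^{-2}/M$.
- (d) There are at most $M$ tight triples, and all their gaps are at least $n^{-3/2}/M$.

First-moment bounds show that (a) fails with probability $O(n^{10}\ell^9)=o(1)$, and that (b) fails with probability $O(n^4n^{-3}\ell)=o(1)$. The probability that (c) or (d) fails is at most an absolute constant times $(1+H^2)/M$. For any $H$, we can therefore fix $M$ so that (a)–(d) hold and a good triple exists, with probability at least $1-\varepsilon$ for large $n$. We work on this event.

By (a), each agent has at most $18$ others within distance $\ell$. Dividing the rest of the circle into arcs of length $\ell$ gives, uniformly in $i$,

$$\sum_{l:\,\delta_{il}>\ell}|c_{il}|=O(n^{9/8}\log n),\qquad\sum_{l:\,\delta_{il}>\ell}c_{il}^2=O(n^{9/4}).\tag{A.4}$$

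Together with (c), this also gives $\|\Gamma\|=O(n^2)$.

Join two agents if their distance is at most $Hn^{-3/2}$. By (b), the resulting components are singletons, pairs and triples, and our good triple is one of them. Let $\mathcal R$ be the union of the singletons and pairs.

*Step 3: the agents in $\mathcal R$.* Split the edges within $\mathcal R$ into those of the pairs, with matrices $B_p,L_p$, and all others, with matrices $B_o,L_o$. Put

$$P_{\mathcal R}=(n-1)\lambda^2I+2\lambda(B_p+B_o)+2(L_p+L_o).$$

The other edges are longer than $Hn^{-3/2}$. By (a) and (A.4), for large $n$,

$$\|B_o\|\le40\,\frac{n^{3/2}}H,\qquad\|L_o\|\le150\,\frac{n^3}{H^2}.\tag{A.5}$$

The matrix $B_p$ is too large to be treated as an error, so we absorb it by a congruence. For a pair $\{i,l\}$, put $c=c_{il}$ and $a_\pm=\mathbf e_i\pm\mathbf e_l$, where the $\mathbf e_i$ are the coordinate vectors. Let $X$ be the block diagonal matrix that equals

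$$\frac{\lambda}{4c}\big(a_+a_-^\top-a_-a_+^\top\big)$$

on each pair and zero on the singletons. Put $Y=I+X$. We have $X^\top=-X$, and since $|c|\ge n^{3/2}/H$ on pairs,

$$\|X\|\le\Omega Hn^{-1/2}$$

on the disc (A.3), for large $n$.

On each pair, $L_p=c^2a_-a_-^\top$ and $Ya_-=a_-+\frac\lambda{2c}a_+$. Hence

$$2YL_pY^\top=2L_p+2\lambda B_p+\frac{\lambda^2}2\sum_{\text{pairs}}a_+a_+^\top .$$

Using also $YY^\top=I-X^2$, we obtain

$$P_{\mathcal R}=Y\big[(n-1)\lambda^2I+2L_p+2L_o\big]Y^\top+E,$$

where

$$E=2\lambda B_o+(n-1)\lambda^2X^2-2\big(XL_o+L_oX^\top+XL_oX^\top\big)-\frac{\lambda^2}2\sum_{\text{pairs}}a_+a_+^\top .$$

By (A.5), $\|E\|\le C_0\Omega n^{5/2}/H+O(n^2)$, with an absolute constant $C_0$.

The matrix in square brackets is a real symmetric matrix plus a scalar matrix. Its smallest singular value is therefore at least

$$(n-1)\operatorname{Im}\lambda^2\ge(1-o(1))\beta\Omega n^{5/2}.$$

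Fix $H=\max\{4A,\ 4C_0/\beta_0\}$. Since $Y=I+o(1)$, the matrix $P_{\mathcal R}$ is invertible throughout (A.3), and

$$\|P_{\mathcal R}^{-1}\|=O(n^{-5/2}).\tag{A.6}$$

*Step 4: the triples.* For each component $T$ that is a triple, write the matrices of its internal edges as $n^{3/2}\hat B_T$ and $n^3\hat L_T$. By (d), $\|\hat B_T\|\le4M$. On (A.3),

$$(n-1)\lambda^2I+2\lambda n^{3/2}\hat B_T+2n^3\hat L_T=P_T+O(n^2),$$

where

$$P_T:=2\mathrm j\Omega n^{5/2}(\zeta I+Z_T),\qquad Z_T:=\hat B_T-\frac{\mathrm j\sqrt n}{\Omega}(\hat L_T-\nu I).$$

For the good triple, $\nu$ is a simple eigenvalue of $\hat L_T$, uniformly separated from the others. First-order perturbation theory shows that $-Z_T$ has an eigenvalue $\beta+O(n^{-1/2})$.

The matrices $-Z_T$ have at most $3M$ eigenvalues in total. So there is a circle centered at $\beta$, with radius in $[\beta/4,\beta/2]$, whose distance from all these eigenvalues is at least $\beta/(25M)$.

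To bound the inverses on this circle, we use the Schur form, as in Henrici (1962). The Hermitian part of $Z_T$ is $\hat B_T$. In a unitary upper triangular form of $Z_T$, every entry above the diagonal therefore has modulus at most $2\|\hat B_T\|\le8M$. Inverting a triangular $3\times3$ matrix now gives

$$\|P_T^{-1}\|=O(n^{-5/2})\quad\text{on the circle}.\tag{A.7}$$

*Step 5: comparison.* Let $P_0$ be block diagonal, with blocks $P_{\mathcal R}$ and the $P_T$. By Step 4, its determinant vanishes at a point inside the circle. By (A.6) and (A.7), $\|P_0^{-1}\|=O(n^{-5/2})$ on the circle.

The edges omitted from $P_0$ join a triple to an agent outside it. By (b), they are longer than $\ell$. Equations (A.2) and (A.4), together with $\|\Gamma\|=O(n^2)$, give

$$\|P-P_0\|=O(n^{17/8}\log n)+O(n^{9/4})+O(|\kappa|n^2).$$

Choose $\gamma\le\beta_0/2$ sufficiently small. For large $n$ and all $|\kappa|\le\gamma\sqrt n$, we then have $\|P_0^{-1}(P-P_0)\|<1$ on the circle.

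Thus $\det(P_0+\tau(P-P_0))$ has no zero on the circle for any $\tau\in[0,1]$. By the argument principle, $\det P$ has a zero inside it. This root satisfies

$$\operatorname{Re}\lambda\ge\frac{\beta_0}2\sqrt n\ge\gamma\sqrt n,$$

and in particular it is transverse. $\square$

### A.5 Proof of Theorem 11

For $\mu=0$, equation (3) becomes

$$P=(n-1)\lambda^2I+2(nI-J)+\kappa\lambda\big((n-2)I+J\big)+(\lambda+2\kappa)\Gamma .$$

We show that $J$ and $\Gamma$ are triangular in a common basis. For $\Gamma$, this is the classical computation with monomials that underlies the cotangent models of Sutherland (1972) and Calogero (2001).

Put $\chi_i=e^{\mathrm j\phi_i}$, $b_m=(\chi_i^m)_i$ and $s_m=\sum_i\chi_i^m$. The $\chi_i$ are distinct, so $b_0=\mathbf 1,b_1,\dots,b_{n-1}$ form a basis of $\mathbb C^n$. Clearly $Jb_m=s_mb_0$ and $\Gamma b_0=0$.

Since $c_{il}=\mathrm j(\chi_l+\chi_i)/(\chi_l-\chi_i)$, we have, for $m\ge1$,

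$$c_{il}(\chi_i^m-\chi_l^m)=-\mathrm j\Big(\chi_i^m+\chi_l^m+2\sum_{a=1}^{m-1}\chi_i^a\chi_l^{m-a}\Big).$$

Sum the right side over all $l$, and subtract its value $-2m\mathrm j\chi_i^m$ at $l=i$. This gives

$$\Gamma b_m=-\mathrm j\Big((n-2m)b_m+2\sum_{a=1}^{m-1}s_{m-a}b_a+s_mb_0\Big).\tag{A.8}$$

Hence $P$ is triangular in this basis. Its diagonal entries are $(n-1)\lambda(\lambda+2\kappa)$ and $q_1,\dots,q_{n-1}$, which proves (7).

Now let $\kappa>0$. For $n=2$, we have $q_1=\lambda^2+4$, and the only transverse root is $-2\kappa$. For $n\ge3$, the roots of $q_1$ are

$$2\mathrm j\qquad\text{and}\qquad-\frac{\kappa(n-2)+\mathrm jn}{n-1},$$

and the roots of $q_{n-1}$ are their conjugates.

It remains to treat $2\le m\le n-2$. Replace $n-2m$ in $q_m$ by a real parameter $a$ with $|a|<n-2$. Suppose that $\mathrm jy$ is a root, with $y$ real. The imaginary part of the equation forces $a=(n-2)y/2$, so $|y|<2$. The real part is then

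$$-(n-1)y^2+ay+2n=\frac n2(4-y^2)>0,$$

a contradiction. So no root crosses the imaginary axis as $a$ varies over this interval. At $a=0$, the quadratic has positive real coefficients, and both roots have negative real part. The same is therefore true at $a=n-2m$.

All roots of (7) other than $0,\pm2\mathrm j$ thus have negative real part, and these three roots are simple. $\square$

### A.6 Proof of Proposition 13

The kinematics give

$$\dot\alpha_{il}=\frac v{\rho_{il}}(\sin\alpha_{il}+\sin\alpha_{li})-\omega_i,\qquad\dot\rho_{il}=-v(\cos\alpha_{il}+\cos\alpha_{li}).$$

Summing over $l$ and using (6) yields $\dot Q_i=0$.

By Theorem 11, a solution starting near a formation in $\mathcal C^-$ converges to a nearby formation. It remains to show that $Q=(Q_i)_i$ is locally injective on the manifold of formations.

Use the normalization of Section 2.2. Vary the radius by a scalar $r$ and the polar angles by a vector $\varphi$. On the manifold, $\alpha_{il}=(\phi_l-\phi_i)/2$ modulo $\pi$, and $\rho_{il}$ is twice the radius times $\sin\alpha_{il}$. Hence

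$$\tilde Q=\kappa(n-1)r\mathbf 1-\tfrac12(nI-J+\kappa\Gamma)\varphi .$$

By (A.8), the map induced by $nI-J+\kappa\Gamma$ on $\mathbb C^n/\mathbb C\mathbf 1$ is triangular, with nonzero diagonal entries $n-\mathrm j\kappa(n-2m)$. So $\tilde Q=0$ implies that $\varphi$ is a multiple of $\mathbf 1$, and then that $r=0$. Such a variation is a rigid rotation, which vanishes in relative coordinates. The inverse function theorem completes the proof. $\square$
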